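# MODEL-SET IDENTIFICATION FROM PAIRWISE INDEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model-set identification is studied under the sole stochastic assumption that the data are identically distributed and that any *two* of them at least $K$ instants apart are independent, up to a small perturbation of the output. For bounded data and a bounded convex set of $d$ parameters, a randomized algorithm is given whose uncertainty bound exceeds the minimax fitting error only by a prescribed tolerance. Its violation probability is at most $\varepsilon$ with confidence $1-\delta$ once the number of data reaches $Kd^2/(\varepsilon\delta)$, up to a factor polylogarithmic in $d$, $1/\varepsilon$, $1/\delta$ and the inverse tolerance. For general regressors, a tolerance below $1/(40d)$ and $\delta$ not exponentially small in $d$, every algorithm needs this number up to a logarithm. The upper bound extends to slowly decaying correlations and to scenario programs with linear constraints.

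**Keywords:** system identification, uncertainty bounds, pairwise independence, scenario approach, sample complexity, log-concave distributions

## 1. INTRODUCTION

A robust controller is only as reliable as the uncertainty bound from which it is designed. One therefore wants to obtain that bound under assumptions that are few and can be examined by experiment. Oishi and Kimura (2002) pursued this aim with a minimax fit of $d$ parameters. A leave-one-out argument bounded its violation probability by about $Kd/N$, where $N$ is the number of data and $K$ is the memory of the plant.

Their assumption is worded for two instants at a time: signals at least $K$ apart are independent, up to a small error. Their proof uses more, namely that all the retained data are *mutually* independent. The difference matters. An experimenter can examine the dependence between two instants, but hardly the joint law of thousands.

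Later work also constrains the joint law of many instants. The scenario approach (Calafiore and Campi, 2005; Campi and Garatti, 2008) needs $O((d+\log(1/\delta))/\varepsilon)$ mutually independent data for violation probability $\varepsilon$ and confidence $1-\delta$. Campi *et al.* (2009) applied it to interval predictors. Dependent data have been treated through $\beta$-mixing and related coefficients (Yu, 1994; Karandikar and Vidyasagar, 2002; Barber and Pananjady, 2025; Jiang *et al.*, 2026), or through a representation by independent innovations (Zhai *et al.*, 2026). A pairwise assumption supplies neither the exchangeability nor the couplings used in these arguments.

This paper determines what the pairwise assumption alone permits, for bounded data and parameters. Up to logarithmic factors, $Kd^2/(\varepsilon\delta)$ data suffice (Theorem 1). For general regressors, a small tolerance and $\delta$ not exponentially small, no algorithm can manage with fewer (Theorem 2). Thus, at a fixed confidence, giving up mutual independence costs essentially one factor of $d$. The upper bound uses only the variance of time averages, so it also covers some plants with long memory that are not mixing at all (Sections 3.2 and 4).

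Several ideas are borrowed. We compare a randomized algorithm with a copy that runs on the true distribution, as in adaptive data analysis (Dwork *et al.*, 2015; Cummings *et al.*, 2016). The closest such work is that of Bassily and Freund (2016), who allow dependent data. Solving linear programs through averages and rescaling goes back at least to Dunagan and Vempala (2008), and Ene *et al.* (2025) give a differentially private method of this kind. We also use Gibbs densities and their covariances (Kalai and Vempala, 2006), random estimation of norms (Johnson and Lindenstrauss, 1984), and random linear perturbation of a cost (Chaudhuri *et al.*, 2011).

Two further steps produce the exponent two in $d$. Lemma 3 shows that a random linear perturbation lets the mean of a loss control its statistical fluctuation. Lemma 5 shows that logarithmically many rescalings suffice, whereas the rescaling methods just cited use a number at least proportional to $d$.

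## 2. IDENTIFICATION UNDER A PAIRWISE ASSUMPTION

### 2.1. Identification algorithm

A plant provides outputs $y_k$ and regressors $x_k\in\mathbb R^d$. A regressor may consist of past inputs, past outputs, or functions of them. We predict $y_k$ by $x_k^{\mathrm T}h$, where $h$ lies in a known convex body $H$, that is, a compact convex set with nonempty interior. The plant need not belong to this model class. Units are chosen so that $|y_k|\le1$, $\|x_k\|\le1$, and $\|h\|\le 1$ on $H$.

**Assumption (approximate pairwise $K$-independence).** There is an unobserved signal $\bar y_k$ with $|y_k-\bar y_k|\le\phi$ such that the triples $(x_k,y_k,\bar y_k)$ are identically distributed, and $(x_k,\bar y_k)$ is independent of $(x_{k'},\bar y_{k'})$ whenever $|k-k'|\ge K$.

Define the violation probability of a fixed pair $(h,a)$, and the minimax fitting error, by
$$V(h,a)=\Pr\{|y_1-x_1^{\mathrm T}h|>a\},\qquad a^*=\min_{h\in H}\max_{1\le k\le N}|y_k-x_k^{\mathrm T}h|.$$
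Fix $\varepsilon,\delta,\Delta\in(0,1/2]$. With a sufficiently large absolute constant $C_0$, put
$$L=\Big\lceil C_0\log\frac d{\varepsilon\delta\Delta}\Big\rceil,\qquad D=4dL,\qquad R=DL^3,\qquad \lambda=\frac{200DL}{\varepsilon}.$$
Write $\theta=(1,h)$, $\Theta=\{1\}\times H$, and $\|v\|_P=(v^{\mathrm T}Pv)^{1/2}$. Densities on $\Theta$ refer to Lebesgue measure on $H$.

**Constraints.** For a level $a\in[0,3]$, let $Q_a(x,y)$ be the law of
$$z=\big([sy-a+v],\,-sx\big)\in\mathbb R^{d+1}.$$
Here $s$ is a uniform sign, $v$ is independent of $s$ with density proportional to $e^{-L|v|/\Delta}$, and $[\,\cdot\,]$ denotes clipping to $[-2,2]$. Then $\|z\|\le3$, and for $0\le c<1$,
$$\langle z,\theta\rangle\le c\iff s(y-x^{\mathrm T}h)-a+v\le c.\tag{1}$$
The data are represented by the measure $\nu_a=N^{-1}\sum_{k=1}^NQ_a(x_k,y_k)$.

**Routine.** Let $\ell(x)$ equal $0$ for $x\le0$, $x^2/2$ for $0\le x\le1$, and $x-1/2$ for $x\ge1$. Its derivative is $\dot\ell(x)=\min(x_+,1)$.

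The routine receives a probability measure $\chi$ on $\{\|z\|\le3\}$. It starts from $P_0=I$ and $w_0\equiv0$, and performs the following stages for $t=1,\dots,L$.

1. Draw $\xi_1,\dots,\xi_{8L}$ independently from $\mathcal N(0,P_{t-1}^{-1})$. Let $\hat r_t(z)$ be the root mean square of the numbers $\langle z,\xi_i\rangle$. Set
$$w_t(z)=\max\Big\{w_{t-1}(z),\frac{80}{\hat r_t(z)+\Delta}\Big\},\qquad f_t(\theta)=\lambda\int\ell\big(w_t(z)\langle z,\theta\rangle\big)\,d\chi(z).$$
2. Let $e_t$ be the smaller of $2D$ and $\inf\{f_t(\theta):\theta\in\Theta,\ \|\theta\|_{P_{t-1}}\le2R\}$. Draw $Y_t\sim\mathcal N(e_t,D^2/L^2)$. If $Y_t>D$, stop and *reject*.
3. Draw $b_t\sim\mathcal N(0,L^{-8}P_{t-1})$. Let $\rho_t$ be the density on $\Theta$ proportional to $\exp(-f_t(\theta)+\langle b_t,\theta\rangle)$. Set
$$c_t=\mathbb E_{\rho_t}\theta,\qquad S_t=\mathbb E_{\rho_t}\theta\theta^{\mathrm T},\qquad P_t=P_{t-1}+S_t^{-1}.$$

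If no stage rejects, the routine *accepts* and returns $\sum_t2^tc_t/\sum_t2^t\in\Theta$.

**Algorithm.** Run the routine on $\nu_3$. If it rejects, return any $\hat h\in H$. Otherwise bisect $[0,3]$: run the routine on $\nu_a$ at the midpoint $a$, and make $a$ the upper endpoint on acceptance and the lower endpoint on rejection. Stop when the length is at most $\Delta$. Let $(1,\hat h)$ be the point returned at the final upper endpoint. At most $L$ runs are made.

The nominal model is $y_k=x_k^{\mathrm T}\hat h$, and its uncertainty bound is $\hat a=a^*+4\Delta$.

**Theorem 1.** *In the above setting, suppose that*
$$\frac KN+\Big(\frac\phi\Delta\Big)^2\le\frac{\varepsilon\delta}{d^2L^{30}}.\tag{2}$$
*Then $V(\hat h,\hat a)\le\varepsilon$ with probability at least $1-\delta$. Moreover, at any fixed instant $k_0$ of the same trajectory, $|y_{k_0}-x_{k_0}^{\mathrm T}\hat h|\le\hat a$ with probability at least $1-\varepsilon-\delta$. Both probabilities refer to the plant signals and the draws of the algorithm.*

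Condition (2) asks $\phi$ to be polynomially smaller than $\Delta$. For a plant that forgets exponentially, this is achieved by a logarithmic increase of $K$.

### 2.2. Proof of Theorem 1

The letter $C$ denotes absolute constants that do not depend on $C_0$. Put $M=480/\Delta$, so that $|w_t(z)\langle z,\theta\rangle|\le M$ always. Any fixed product of constants and powers of $d,L,1/\varepsilon,1/\delta,1/\Delta$ is at most $e^{L/2}$ when $C_0$ is large. We use this finitely many times, to discard terms such as $\lambda M^2Le^{-L}$.

Three published facts on log-concave distributions are needed. A distribution is *isotropic* if it has mean zero and identity covariance.

- **(F1)** (Lovász and Vempala, 2007, Section 5.) Linear images of log-concave distributions are log-concave. A real log-concave variable $X$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\Pr\{|X-\mathbb EX|>t\sigma\}\le e^{1-t}$.
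- **(F2)** (Milman, 2015, Theorem 1.2 and (1.3).) If $X\in\mathbb R^d$ is isotropic and log-concave and $g\sim\mathcal N(0,I)$, then $\mathbb E_g(\mathbb E_X|\langle g,X\rangle|^d)^{1/d}\le Cd\log^2(1+d)$.
- **(F3)** (Klartag, 2023, Theorem 1.2 and (1.4).) For log-concave $\rho$ on $\mathbb R^d$ and locally Lipschitz $g$, one has $\operatorname{Var}_\rho g\le\psi\|\operatorname{Cov}\rho\|_{\rm op}\,\mathbb E_\rho\|\nabla g\|^2$ with $\psi=C\log(1+d)$.

We may assume $12\psi\le L$. For positive definite matrices, write
$$\operatorname{dist}(S',S)=\|S^{-1/2}S'S^{-1/2}-I\|_{\rm F}.$$
This quantity is unchanged by an invertible linear change of coordinates.

**Lemma 1.** *Let $F$ be continuous and convex on $\Theta$, let $\rho\propto e^{-F}$, and let $S=\mathbb E_\rho\theta\theta^{\mathrm T}$. For $T\ge d$ and $G\sim\mathcal N(0,S^{-1})$,*
$$\rho\{F\ge\min F+T\}\le2^de^{-T/2},\qquad \mathbb E\sup_{F(\theta)\le\min F+T}|\langle G,\theta\rangle|\le CT\log^2(1+d).$$

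*Proof.* Normalize so that $F(\theta_0)=\min F=0$. From $F((\theta+\theta_0)/2)\le F(\theta)/2$ we obtain $\int e^{-F/2}\le2^d\int e^{-F}$. Markov's inequality gives the first claim.

For the second, change the coordinates of $h$ affinely so that its law under $\rho$ is isotropic. Then $S=I$. Let $X$ have this law, let $F(1,h)\le T$, and put $\alpha=d/(2T)$. By convexity,
$$\rho((1-\alpha)x+\alpha h)\ge e^{-\alpha T}\rho(x).$$
Hence the density of $X'=(1-\alpha)X+\alpha h$ is at most $(1-\alpha)^{-d}e^{\alpha T}\rho\le4^d\rho$. For every $g$, it follows that
$$\alpha|\langle g,h\rangle|\le\|\langle g,X'\rangle\|_{L^d}+\|\langle g,X\rangle\|_{L^d}\le5\|\langle g,X\rangle\|_{L^d}.$$
Now apply (F2). The first coordinate of $G$ adds at most one to the expectation. □

The next lemma compares two densities by an error measured under only one of them.

**Lemma 2.** *Let $F_0,F_1$ be continuously differentiable convex functions on $\mathbb R^{d+1}$. Let $\rho_i\propto e^{-F_i}$ on $\Theta$ have second moment matrix $S_i$, and let $\Sigma$ be the covariance of $\rho_0$. If*
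$$\mathcal I:=\mathbb E_{\rho_0}\|\nabla F_1-\nabla F_0\|_\Sigma^2\le L^{-10},$$
*then $\operatorname{dist}(S_1,S_0)\le L^{-4}$.*

*Proof.* Make $\rho_0$ isotropic in $h$, so that $S_0=I$, and take gradients with respect to $h$. For $u\in[0,1]$, define $\rho_u$ and $S_u$ from $(1-u)F_0+uF_1$.

Consider any $u$ with $\|S_u-I\|_{\rm F}\le1$. The covariance of $\rho_u$ is then at most $2I$. Apply (F3) under $\rho_u$ to $\sqrt{\rho_0/\rho_u}$. With $B=\int\sqrt{\rho_0\rho_u}$, this gives $1-B^2\le\psi\mathcal I/2$. Therefore
$$\int(\sqrt{\rho_u}-\sqrt{\rho_0})^2=2(1-B)\le\psi\mathcal I.$$

Let $q(\theta)=\theta^{\mathrm T}A\theta$, where $A$ is symmetric and $\|A\|_{\rm F}=1$. Under both $\rho_0$ and $\rho_u$ we have $\mathbb E\|\nabla q\|^2\le8$, and so $\operatorname{Var}q\le16\psi$. Put $\gamma=\int(q-\mathbb E_{\rho_0}q)(\rho_u-\rho_0)$. The Cauchy–Schwarz inequality gives
$$\gamma^2\le\psi\mathcal I\cdot2\int(q-\mathbb E_{\rho_0}q)^2(\rho_0+\rho_u)\le\psi\mathcal I\,(64\psi+2\gamma^2).$$
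Since $\psi\mathcal I\le1/4$, we obtain $|\gamma|\le12\psi\sqrt{\mathcal I}\le L^{-4}$. Maximizing over $A$ yields $\|S_u-I\|_{\rm F}\le L^{-4}$.

Thus the continuous function $u\mapsto\|S_u-I\|_{\rm F}$ starts at zero and takes no value in $(L^{-4},1]$. It is at most $L^{-4}$ at $u=1$. □

The variance of $\rho_t$ in some direction can be much larger than that of $\rho_{t-1}$, and this would amplify sampling errors. The perturbation $b_t$ prevents the amplification on average.

**Lemma 3.** *Let $X$ be real and log-concave with $|X|\le M$. Let the subscript $\beta$ refer to its law reweighted by $e^{\beta X}$. If $\beta\sim\mathcal N(0,\omega^2)$ and $0<\omega\le1$, then*
$$\mathbb E\Big[\mathbb E_\beta[\dot\ell(X)^2]\operatorname{Var}_\beta X\Big]\le CL^4\omega^{-2}\Big(\mathbb E\big[\mathbb E_\beta\ell(X)\big]+Me^{-L}\Big).$$

*Proof.* A constant $X$ needs no proof. Otherwise, let $m(\beta)$ and $\sigma(\beta)^2=dm/d\beta$ be the reweighted mean and variance. Put $\tau=\omega/L$. For a threshold $\zeta$, define the nondecreasing functions
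$$p(\beta)=\Pr\nolimits_\beta\{X>\zeta\},\qquad U(\beta)=p(\beta)/\tau+\mathbb E_\beta(X-\zeta)_+.$$
We first show that
$$p(\beta)\sigma(\beta)\le6U(\beta+\tau).\tag{3}$$
For any $x$, put $q=\Pr_\beta\{X>x\}$. The density bound in (F1) gives $\mathbb E_\beta[e^{\tau(X-x)};X\le x]\le1/(\tau\sigma)$. Consequently,
$$\Pr\nolimits_{\beta+\tau}\{X>x\}\ge\frac{\tau q\sigma}{1+\tau q\sigma}.$$
If $\tau p\sigma\le1$, take $x=\zeta$ to obtain $p(\beta+\tau)\ge\tau p\sigma/2$. Otherwise take $x=\zeta+p\sigma/2$. Then $q\ge p/2$, the displayed probability is at least $1/3$, and $\mathbb E_{\beta+\tau}(X-\zeta)_+\ge p\sigma/6$. This proves (3).

Next suppose that $\beta\le B$ and $p(\beta)>q>0$. The tail bound in (F1) gives $\zeta-m(\beta)\le\sigma(\beta)\log(e/q)$. Also $m(B)-\zeta\le U(B+\tau)$. Together with (3), these imply
$$m(B)-m(\beta)\le7U(B+\tau)\,q^{-1}\log(e/q).$$
Use this bound for $q\ge e^{-L}$, and the bound $2M$ for smaller $q$. Since $\{\beta\le B:p(\beta)>q\}$ is empty or an interval ending at $B$,
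$$\int_{-\infty}^Bp\,\sigma^2\,d\beta=\int_0^1\!\int_{\beta\le B,\ p(\beta)>q}dm(\beta)\,dq\le CL^2U(B+\tau)+2Me^{-L}.$$

Average over $\zeta$ with density $2\zeta$ on $[0,1]$. For each $x$, we have $\Pr\{\zeta<x\}=\dot\ell(x)^2\le2\ell(x)$ and $\mathbb E(x-\zeta)_+\le2\ell(x)$. Hence
$$\Gamma(B):=\int_{-\infty}^B\mathbb E_\beta[\dot\ell(X)^2]\,\sigma^2\,d\beta\le CL^2\tau^{-1}\mathbb E_{B+\tau}\ell(X)+2Me^{-L}.$$
Note also that $0\le\Gamma\le2M$.

Let $\varphi$ be the density of $\mathcal N(0,\omega^2)$. Integration by parts shows that the left side of the lemma equals $\int\Gamma(\beta)\beta\omega^{-2}\varphi(\beta)\,d\beta$. The part $\beta<0$ is nonpositive. The part $\beta>\omega L$ is at most $2M\varphi(\omega L)\le2Me^{-L}/\omega$. On $[0,\omega L]$ we have $\beta\omega^{-2}\le L/\omega$ and $\varphi(\beta)\le e^2\varphi(\beta+\tau)$. Substituting the bound on $\Gamma$ finishes the proof. □

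We now study one run on a fixed measure $\chi$. Put
$$r_t(z)=\|z\|_{P_t^{-1}},\qquad\Omega_0=\Theta,\qquad\Omega_t=\{\theta\in\Theta:f_t(\theta)\le5D\}.$$
Both $r_t$ and $\Omega_t$ decrease with $t$, because $P_t$ and $w_t$ increase. Call the run *regular* as long as its draws satisfy the following conditions.

- **(R1)** $r_{t-1}/2\le\hat r_t\le2r_{t-1}$ outside a set of $\chi$-measure at most $e^{-L}$.
- **(R2)** $|Y_t-e_t|\le D/2$.
- **(R3)** $|\langle b_t,\theta\rangle|\le D$ for all $\theta\in\Omega_{t-1}$.

Let $Z_t$ be the set of $z$ satisfying the inequalities in (R1) at all stages up to $t$. In a regular run,
$$\chi(Z_t^c)\le Le^{-L},\qquad\frac{80}{2r_{t-1}+\Delta}\le w_t\quad\text{and}\quad w_tr_{t-1}\le160\quad\text{on }Z_t.\tag{4}$$

**Lemma 4.** *Suppose that $t\ge0$ stages have been completed regularly and without rejection. Then $\Omega_t$ is nonempty, $\|\theta\|_{P_t}\le R$ on $\Omega_t$, and $\mathbb E_{\rho_j}f_j\le5D+1$ for $1\le j\le t$. In the next stage, each of (R1)–(R3) fails with conditional probability at most $e^{-L}$.*

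*Proof.* Fix $1\le j\le t$ and put $F=f_j-\langle b_j,\cdot\rangle$. By (R2), $e_j\le3D/2$, so some $\theta_0$ has $f_j(\theta_0)\le2D$. By (R3), $F(\theta_0)\le3D$, and $-D\le F\le6D$ on $\Omega_j$.

If $\theta\notin\Omega_j$, the segment from $\theta_0$ to $\theta$ contains a point where $f_j=5D$. There $F\ge4D$, so convexity gives $F(\theta)\ge4D$. Therefore
$$\Omega_j\subset\{F\le\min F+7D\},\qquad\Theta\setminus\Omega_j\subset\{F\ge\min F+D\}.$$
Lemma 1 gives $\rho_j(\Theta\setminus\Omega_j)\le e^{-L}$. Since $f_j\le\lambda M$, we obtain $\mathbb E_{\rho_j}f_j\le5D+1$.

A vector $G\sim\mathcal N(0,P_t)$ is a sum of independent Gaussian vectors with covariances $I,S_1^{-1},\dots,S_t^{-1}$. Since $\Omega_t\subset\Omega_j$, Lemma 1 gives
$$\mathbb E\sup_{\Omega_t}|\langle G,\theta\rangle|\le2\sqrt{d+1}+CLD\log^2(1+d)\le R/2.$$
In particular, $\|\theta\|_{P_t}=\sqrt{\pi/2}\,\mathbb E|\langle G,\theta\rangle|\le R$ on $\Omega_t$. By Gaussian concentration, the supremum is at most $R/2+R\sqrt{2L}\le DL^4$ except with probability $e^{-L}$. This proves the claim for (R3).

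For a fixed $z$, the Chernoff bound for a chi-square variable with $8L$ degrees of freedom shows that the inequalities in (R1) fail with probability at most $e^{-2L}$. Markov's inequality gives the claim for (R1). The claim for (R2) is a Gaussian tail bound. □

**Lemma 5.** *Consider a regular run.*

*(i) If $\chi\{z:\langle z,\theta^*\rangle>0\}\le e^{-L}$ for some $\theta^*\in\Theta$, the run accepts.*

*(ii) If the run accepts, it determines a set $\mathcal G$ with $\chi(\mathcal G^c)\le\varepsilon/16$ and the following property. Let $c_t',S_t'$ be the means and second moments of any densities on $\Theta$ with $\operatorname{dist}(S_t',S_t)\le1/10$. Then $\theta'=\sum_t2^tc_t'/\sum_t2^t$ satisfies $\langle z,\theta'\rangle\le\Delta$ for all $z\in\mathcal G$.*

*Proof.* In (i), $f_t(\theta^*)\le\lambda Me^{-L}\le1$ at every stage. Thus $\theta^*\in\Omega_{t-1}$, and Lemma 4 gives $e_t\le1$. By (R2), $Y_t\le D$.

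For (ii), let $\mathcal G$ consist of those $z\in Z_L$ for which $\mathbb E_{\rho_t}\ell(w_t(z)\langle z,\theta\rangle)\le1/2$ at every stage. Lemma 4 and Markov's inequality give
$$\chi(\mathcal G^c)\le Le^{-L}+12DL/\lambda\le\varepsilon/16.$$

Fix $z\in\mathcal G$, and let $X=\langle z,\theta\rangle$ under $\rho_t$. Since $x_+\le\ell(x)+1/2$, (4) gives
$$\mathbb EX_+\le1/w_t\le(2r_{t-1}+\Delta)/80.$$
By the density bound in (F1), $\mathbb E|X|$ is at least a quarter of the standard deviation of $X$. It is also at least $|\mathbb EX|$. Hence $\mathbb E|X|\ge(\mathbb EX^2)^{1/2}/5=\|z\|_{S_t}/5$.

The means $c_t,c_t'$ are the first columns of $S_t,S_t'$, and the first diagonal entry of $S_t$ is one. Therefore $|\langle z,c_t'-c_t\rangle|\le\|z\|_{S_t}/10$. Moreover $\|z\|_{S_t}\ge r_t$, because $P_t\succeq S_t^{-1}$. The identity $\mathbb EX=2\mathbb EX_+-\mathbb E|X|$ now gives
$$\langle z,c_t'\rangle\le\frac{r_{t-1}}{20}-\frac{r_t}{10}+\frac\Delta{40}.$$
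After multiplication by $2^t$, the terms containing $r$ telescope. Since $r_0\le3$, we conclude that $\langle z,\theta'\rangle\le2^{-L}+\Delta/40\le\Delta$. □

The stochastic assumption enters next. Put $\mu_a=\mathbb E\,Q_a(x_1,\bar y_1)$. For every bounded vector-valued $\Phi$ that does not depend on the data,
$$\mathbb E\Big\|\int\Phi\,d(\nu_a-\mu_a)\Big\|^2\le\kappa\int\|\Phi\|^2d\mu_a,\qquad\kappa:=\frac{8\varepsilon\delta}{d^2L^{28}}.\tag{5}$$
To see this, define $\bar\nu_a$ as $\nu_a$ with $\bar y_k$ in place of $y_k$. Each summand of $\int\Phi\,d\bar\nu_a$ is correlated with at most $2K-1$ summands. Thus (5) holds for $\bar\nu_a$ with the constant $2K/N$. The density of $\nu_a$ with respect to $\bar\nu_a$ lies between $e^{-L\phi/\Delta}$ and $e^{L\phi/\Delta}$, so
$$\Big\|\int\Phi\,d(\nu_a-\bar\nu_a)\Big\|^2\le(2L\phi/\Delta)^2\int\|\Phi\|^2d\bar\nu_a.$$
The two bounds together give the constant $4K/N+8L^2\phi^2/\Delta^2$, which is at most $\kappa$ by (2).

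Call the list of all Gaussian draws of the algorithm its *transcript*. The transcript alone determines the levels tried, the rejections, and the weights $w_t$. Given a transcript, the other quantities can be computed from either $\mu_a$ or $\nu_a$. From now on, unprimed quantities use $\mu_a$ and primed ones use $\nu_a$.

Let $\mathbb P$ be the actual joint law of the plant signals and the transcript. Let $\mathbb P^\circ$ be their law when the draws are generated from the unprimed quantities. Under $\mathbb P^\circ$ the transcript is independent of the plant signals. Hence (5) applies conditionally on it, even if $a$ and $\Phi$ depend on it.

In each stage we examine (R1)–(R3) for the unprimed run, together with

- **(C1)** $|e_t'-e_t|\le DL^{-4}$,
- **(C2)** $\operatorname{dist}(S_t',S_t)\le L^{-4}$.

Each condition is examined as soon as the draws determining it have been made. Let $\mathcal B$ be the event that some condition fails. Before the first failure,
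$$\operatorname{dist}(P_{t-1}',P_{t-1})\le2L^{-3},\qquad\operatorname{dist}\big((P_{t-1}')^{-1},P_{t-1}^{-1}\big)\le4L^{-3}.\tag{6}$$
Indeed, inversion at most doubles a distance below $1/2$. Since $P_{t-1}\succeq S_j^{-1}$, each summand $(S_j')^{-1}-S_j^{-1}$ contributes at most $2L^{-4}$ to the first distance.

**Lemma 6.** *We have $\mathbb P^\circ(\mathcal B)\le\delta/4$.*

*Proof.* There are at most $L^2$ stages. We bound the probability that the first failure occurs in a given stage $t$ of a given run. By Lemma 4, (R1)–(R3) contribute at most $3e^{-L}$. Write $P=P_{t-1}$.

*Condition (C1).* Condition on the transcript through step 1, with the unprimed run regular so far. Put $\Theta_1=\{\theta\in\Theta:\|\theta\|_P\le4R\}$. Let $\theta_1$ minimize $f_t$ on $\Theta_1$, with value $\bar e$. Define
$$W=|f_t'(\theta_1)-\bar e|+8R\,\|\nabla f_t'(\theta_1)-\nabla f_t(\theta_1)\|_{P^{-1}}.$$
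Convexity of $f_t'$ and optimality of $\theta_1$ give $f_t'\ge\bar e-W$ on $\Theta_1$.

If no failure has occurred yet, Lemma 4 and (6) show that the sets over which $e_t$ and $e_t'$ are minimized both lie between $\Omega_{t-1}$ and $\Theta_1$. If $\bar e\le2D$, then $\theta_1\in\Omega_t\subset\Omega_{t-1}$, so $\theta_1$ belongs to both sets. It follows that
$$e_t=\min(\bar e,2D),\qquad\min(\bar e-W,2D)\le e_t'\le\min(\bar e+W,2D).$$
Therefore (C1) holds if $W\le(\bar e+D)L^{-4}/3$.

On $Z_t$, (4) gives $|w_t\langle z,\theta_1\rangle|\le640R$ and $w_t\|z\|_{P^{-1}}\le160$. Apply (5) to both terms of $W$, using $\ell^2\le640R\,\ell$ and $\dot\ell^2\le2\ell$ on $Z_t$. The contribution of $Z_t^c$ is negligible by (4). We obtain $\mathbb EW^2\le C\kappa\lambda R^2(\bar e+D)$. By Markov's inequality, (C1) contributes at most
$$C\kappa\lambda R^2L^8/D\le C\kappa d^2L^{17}/\varepsilon.$$

*Condition (C2).* Condition on the transcript before $b_t$, again with the unprimed run regular so far. Put $X_z=w_t(z)\langle z,\theta\rangle$ and
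$$J=\lambda\int\mathbb E_{\rho_t}[\dot\ell(X_z)^2]\operatorname{Var}_{\rho_t}(X_z)\,d\mu_a(z).$$
Let $\omega=L^{-4}/160$. For $z\in Z_t$, (4) implies $\omega^2w_t(z)^2zz^{\mathrm T}\preceq L^{-8}P$. We can thus write $b_t=\beta w_t(z)z+b$, with $\beta\sim\mathcal N(0,\omega^2)$ independent of $b$.

Given $b$, the law of $X_z$ under $\rho_t$ is a fixed log-concave law reweighted by $e^{\beta X_z}$. So Lemma 3 applies. Integrating its bound over $z$ and using Lemma 4, we get
$$\mathbb E_{b_t}J\le CL^{12}\big(\mathbb E_{b_t}\mathbb E_{\rho_t}f_t+\lambda Me^{-L}\big)+\lambda M^2Le^{-L}\le CL^{12}D.$$
Here the values of $b_t$ that violate (R3) add at most $\lambda Me^{-L}$ to the mean of $f_t$.

Let $\Sigma$ be the covariance of $\rho_t$, and put $\mathcal I=\mathbb E_{\rho_t}\|\nabla f_t'-\nabla f_t\|_\Sigma^2$. For fixed $b_t$ and $\theta$, apply (5) to
$$\Phi(z)=\lambda\,\dot\ell(X_z)\,w_t(z)\,\Sigma^{1/2}z.$$
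Integration over $\theta$ and $b_t$ gives $\mathbb E\mathcal I\le\kappa\lambda\,\mathbb E_{b_t}J\le C\kappa d^2L^{15}/\varepsilon$. By Lemma 2 and Markov's inequality, (C2) contributes at most $C\kappa d^2L^{25}/\varepsilon$.

Summing over the stages,
$$\mathbb P^\circ(\mathcal B)\le3L^2e^{-L}+C\kappa d^2L^{27}/\varepsilon\le3L^2e^{-L}+C\delta/L\le\delta/4.\qquad\square$$

**Lemma 7.** *Let $\mathcal A$ be an event determined by the plant signals and the transcript up to the first failure, or the whole transcript if there is no failure. Then $\mathbb P(\mathcal A)\le e^{1/L}\,\mathbb P^\circ(\mathcal A)^{1-1/L}$.*

*Proof.* Let $\Lambda$ be the product of the ratios of primed to unprimed Gaussian densities over these draws. Then $\mathbb P(\mathcal A)=\mathbb E^\circ[\Lambda1_{\mathcal A}]$.

Suppose that two centered Gaussian laws have relative covariance eigenvalues $1+\eta_i$, with $L|\eta_i|\le1/2$. The $L$-th moment of their density ratio, under the reference law, is
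$$\prod_i(1+\eta_i)^{-(L-1)/2}\big(1-(L-1)\eta_i\big)^{-1/2}\le\exp\Big(\tfrac12L^2\sum_i\eta_i^2\Big).$$
By (6), this is at most $\exp(8L^{-4})$ for each $\xi_i$ and $b_t$. For $Y_t$, (C1) makes the two means differ by at most $L^{-3}$ standard deviations, so the moment is at most $\exp(L^{-4}/2)$.

There are at most $10L^3$ draws. Successive conditioning gives $\mathbb E^\circ\Lambda^L\le e^{80/L}\le e$. Hölder's inequality completes the proof. □

We can now finish the proof of Theorem 1. Lemmas 6 and 7 give $\mathbb P(\mathcal B)\le\delta/2$. Lemma 4, applied conditionally on the data with $\chi=\nu_a$, shows that all the actual runs are regular except with probability $3L^2e^{-L}\le\delta/2$. Exclude these two events.

If $a\ge a^*+\Delta$, then by (1) a minimax fit violates constraints of $\nu_a$-measure at most $\Pr\{v>\Delta\}\le e^{-L}$. Lemma 5(i) shows that such a level is accepted. Hence the first run accepts, and the final upper endpoint $a$ satisfies $a\le a^*+2\Delta$.

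Take $\mathcal G$ from Lemma 5(ii) for the unprimed run at this level. By (C2), $\langle z,(1,\hat h)\rangle\le\Delta$ on $\mathcal G$. Call a pair $(x,\bar y)$ *exceptional* if $Q_a(x,\bar y)(\mathcal G^c)\ge1/4$. Since $\mu_a(\mathcal G^c)\le\varepsilon/16$, the exceptional pairs have probability at most $\varepsilon/4$ under the law of $(x_1,\bar y_1)$.

Consider any other pair. With probability at least $1/4$, we have $v\ge0$ and $s(\bar y-x^{\mathrm T}\hat h)=|\bar y-x^{\mathrm T}\hat h|$. Some such $(s,v)$ therefore gives $z\in\mathcal G$, and (1) yields $|\bar y-x^{\mathrm T}\hat h|\le a+\Delta$. Since $\phi\le\Delta$, it follows that $|y-x^{\mathrm T}\hat h|\le a^*+4\Delta$. Thus $V(\hat h,\hat a)\le\varepsilon$.

Finally, the exceptional set depends only on the transcript. Under $\mathbb P^\circ$, the event that no failure occurs, the first run accepts, and $(x_{k_0},\bar y_{k_0})$ is exceptional has probability at most $\varepsilon/4$. By Lemma 7 its probability under $\mathbb P$ is at most $\varepsilon/2$. This proves the second assertion. □

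## 3. DISCUSSION

### 3.1. Minimality of the number of data

Let $H$ be the unit ball, and let
$$a^\circ=\inf_{h\in H}\operatorname{ess\,sup}|y_1-x_1^{\mathrm T}h|$$
be the best uncertainty bound of the plant. Since $a^*\le a^\circ$ almost surely, the following theorem applies even to algorithms with a weaker guarantee than that of Theorem 1.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge1/c$, $0<\varepsilon\le1/4$, $e^{-cd}\le\delta\le1/8$, and*
$$N\le\frac{cKd^2}{\varepsilon\delta\log(d/\delta)}.$$
*For every possibly randomized algorithm $(\hat h,\hat a)$, there is a stationary process satisfying the assumptions of Section 2.1 with $\phi=0$ such that, with probability greater than $\delta$,*
$$\hat a>a^\circ+\frac1{40d}\qquad\text{or}\qquad V(\hat h,\hat a)>\varepsilon.$$

*Proof.* We construct pairwise independent uniform unit vectors that, with probability at least $4\delta$, all lie in one hyperplane. Pure noise then imitates a noise-free linear plant.

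Put $n=d+1$. Let $m$ be the largest multiple of $n$ not exceeding $n^2/(640\,\delta\log(n/\delta))$, and put $t_0^2=10(\log m)/n$. For small $c$,
$$m\ge2n,\qquad t_0^2\le1/2,\qquad320\,\delta\,m\log m\le n^2.\tag{7}$$
Let $\pi$ be the law of $|\langle z,z'\rangle|$ for independent uniform unit vectors in $\mathbb R^n$. Its density on $[0,1]$ is $\gamma_n(1-t^2)^{(n-3)/2}$, where $\gamma_n$ increases with $n$. Consider two kinds of random lists of $m$ unit vectors.

*First kind.* Draw a uniform unit vector $u$, and then $m$ independent uniform unit vectors in $u^\perp$. Condition on all their mutual inner products having modulus at most $t_0$. The discarded event has probability at most $m^2e^{-(n-1)t_0^2/2}\le m^{-2}$. Hence the law $\pi_1$ of the modulus of an inner product satisfies
$$\pi_1\le(1-m^{-2})^{-1}(1-t_0^2)^{-1/2}\,\pi\le(1+2t_0^2)\,\pi.$$

*Second kind.* Put $p=(n-1)/(m-1)\ge n/(2m)$ and
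$$\pi_2=\pi+\frac{4\delta}{(1-4\delta)p}(\pi-\pi_1).$$
By (7), $\pi_2$ is a probability measure. Split the indices uniformly at random into groups of size $n$. Independently for each group, draw $t\sim\pi_2$ and take $n$ unit vectors with Gram matrix $(1-t)I+t\mathbf 1\mathbf 1^{\mathrm T}$. Apply a uniform orthogonal transformation to the group, and an independent sign to each vector. Two given indices share a group with probability $p$.

Choose the first kind with probability $4\delta$ and the second otherwise. For any two indices, the modulus of the inner product has law
$$4\delta\,\pi_1+(1-4\delta)\big((1-p)\pi+p\,\pi_2\big)=\pi.$$
The law of the two vectors is invariant under common orthogonal transformations and separate sign changes. Such a law is determined by the law of that modulus. The two vectors are therefore independent and uniform.

Concatenate independent lists with a uniform phase. This gives a stationary, pairwise independent sequence of uniform unit vectors.

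Any stationary sequence of unit vectors $z=(z_0,\dots,z_d)$ is turned into plant data as follows. Divide time into slots of length $K$ with a uniform phase. Mark each slot independently with probability $4\varepsilon$, and assign successive vectors to the marked slots. With $\tau=1/(10\sqrt n)$, put
$$y_k=\tau z_0,\qquad x_k=(z_1,\dots,z_d)$$
throughout a marked slot. Put $(x_k,y_k)=0$ elsewhere. The result is stationary, and it is pairwise $K$-independent if the vectors are pairwise independent.

Let $\mathcal P$ be the process obtained from the sequence constructed above. A uniform unit vector $z$ satisfies $\Pr\{|\langle z,v\rangle|\le a\}\le a\sqrt n/\|v\|$. Taking $v=(\tau,-h)$ shows that, under $\mathcal P$,
$$V(h,a)\ge2\varepsilon\qquad\text{for all }h\text{ and all }a\le1/(40d).\tag{8}$$

Let $\mathcal P_u$ be the process obtained from independent uniform unit vectors in $u^\perp$. If $|u_0|\ge\tau$, then $y_k=x_k^{\mathrm T}h$ exactly for some $h\in H$, so $a^\circ=0$. This holds for at least nine tenths of the unit vectors $u$.

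If some $\mathcal P_u$ has the property asserted in the theorem, we are done. Otherwise, averaging over $u$, the algorithm returns $\hat a\le1/(40d)$ with probability at least $0.9(1-\delta)>3/4$.

Under $\mathcal P$, the expected number of vectors used in $N$ instants is at most $4\varepsilon(N/K+1)\le m/20$ for small $c$. They therefore come from a single list except with probability $1/20$. With probability $4\delta$, the list from which the record starts is of the first kind. Given this, the record is within total variation distance $1/20+m^{-2}\le1/4$ of the average over $u$ of the records of $\mathcal P_u$.

Thus $\hat a\le1/(40d)$ with probability at least $2\delta$ under $\mathcal P$. By (8), $V(\hat h,\hat a)>\varepsilon$ on this event. □

Theorems 1 and 2 match up to logarithmic factors in the stated range when $\phi=0$ and $4\Delta\le1/(40d)$. They also show that a mean violation probability of order $Kd/N$, as given by the leave-one-out argument, cannot hold under the pairwise assumption. By Markov's inequality it would make $O(Kd/(\varepsilon\delta))$ data sufficient.

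The construction uses general regressors. It does not decide whether fewer data suffice for an FIR model driven by mutually independent inputs.

### 3.2. Relaxation to a bound on correlations

Let $\varrho_j$ be the supremum of the correlation coefficient between a square-integrable function of $(x_k,\bar y_k)$ and one of $(x_{k+j},\bar y_{k+j})$, over all such functions and all $k$. Set $\varrho_0=1$. Unlike a mixing coefficient, $\varrho_j$ involves only two instants.

**Theorem 3.** *Remove the independence requirement from the assumption of Section 2.1 and keep the rest. Then Theorem 1 holds with $K$ replaced by $\sum_{j=0}^{N-1}\varrho_j$.*

*Proof.* With this value of $K$, every bounded function $g$ satisfies
$$\operatorname{Var}\Big(\frac1N\sum_{k=1}^Ng(x_k,\bar y_k)\Big)\le\frac{2K}N\operatorname{Var}g(x_1,\bar y_1).$$
Independence was used only to obtain this inequality, coordinate by coordinate, in the derivation of (5). □

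### 3.3. Scenario programs with linear constraints

The routine does not depend on the constraints having come from a model fit. Let $\mathcal J:H\to[0,1]$ be a continuous convex cost. Let $z_1,\dots,z_N$ have a common law $\mu$ on $\{\|z\|\le3\}$, with $z_k$ and $z_{k'}$ independent whenever $|k-k'|\ge K$. Suppose that the program
$$\mathcal J^*=\min\{\mathcal J(h):h\in H,\ \langle z_k,(1,h)\rangle\le0\text{ for }k=1,\dots,N\}$$
is almost surely feasible.

**Theorem 4.** *If $N\ge Kd^2L^{30}/(\varepsilon\delta)$, a randomized algorithm returns $\hat h\in H$ such that, with probability at least $1-\delta$,*
$$\mathcal J(\hat h)\le\mathcal J^*+\Delta,\qquad\mu\{z:\langle z,(1,\hat h)\rangle>\Delta\}\le\varepsilon.$$

*Proof.* Run the routine on the empirical measure of the $z_k$, which satisfies (5) with $\mu$ in place of $\mu_a$. At level $a$, replace $H$ by $\{h\in H:\mathcal J(h)\le a\}$, and bisect $[\min_H\mathcal J,3]$. Every level tried exceeds $\min_H\mathcal J$, so this set is a convex body. It is determined by the transcript, and Lemmas 1–7 apply unchanged.

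Outside the two events excluded in the proof of Theorem 1, Lemma 5(i) shows that every tried level $a\ge\mathcal J^*$ is accepted. The final level is thus at most $\mathcal J^*+\Delta$. Lemma 5(ii) gives the second inequality. □

In particular, take $H$ to be the unit ball and $z_k=(2\Delta,-y_kx_k)$, with labels $y_k=\pm1$. Theorem 4 then learns a halfspace of margin $2\Delta$ from pairwise independent examples in the unit ball. The number of examples depends only polylogarithmically on the margin.

## 4. EXAMPLE

We give a plant with long memory to which Theorem 3 applies. Let the inputs $u_k$ be independent and uniform on $[-1,1]$, and put
$$x_k=d^{-1/2}(u_{k-1},\dots,u_{k-d}),\qquad y_k=g(x_k)+\tfrac12\tanh v_k.$$
Here $g$ is an unknown measurable function with $|g|\le1/2$. The disturbance $v_k$ is a stationary standard Gaussian sequence, independent of the inputs. Its correlation at lag $j$ is $(1+j^2)^{-\gamma/2}$, where $0<\gamma<1/2$.

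This disturbance is not strongly mixing (Rosenblatt, 1961). Since $v_k$ is a function of $(x_k,y_k)$, the data are neither strongly mixing nor $\beta$-mixing.

For $j\ge d$, the regressors $x_k$ and $x_{k+j}$ are independent and can be averaged out of any covariance. The maximal correlation of two jointly Gaussian variables is the modulus of their correlation coefficient (Gebelein, 1941). Hence $\varrho_j\le j^{-\gamma}$ for $j\ge d$. Theorem 3 applies with $\phi=0$ as soon as
$$\frac dN+\frac2{N^\gamma}\le\frac{\varepsilon\delta}{d^2L^{30}}.$$
For fixed $\gamma$, a number of data polynomial in $d$, $1/\varepsilon$, $1/\delta$ and $\log(1/\Delta)$ is therefore enough.

## 5. CONCLUSION

For bounded data and parameters, a model set with a finite-sample guarantee can be identified from an assumption on two instants at a time. Its uncertainty bound is the minimax fitting error plus a prescribed tolerance. Up to logarithmic factors, $Kd^2/(\varepsilon\delta)$ data suffice, and in the range of Theorem 2 they are necessary.

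These results concern the order of the number of data. The power of the logarithm has not been optimized and is too large for numerical use, and the cost of computing the moments of $\rho_t$ has not been analyzed. It remains open whether the tolerance can be removed, and whether the quadratic bound extends to nonlinear convex constraints.
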